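# Causal inference under feedback using invariant rates: identification and confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can snapshots of a steady state reveal about variables that regulate one another? We consider $d$ fully observed counts. Each is degraded at a linear rate and is produced, one unit at a time, at a rate that is an arbitrary function of the whole state, bounded away from zero and infinity. Environments multiply the production rates by constants. If the degradation constants are known and the matrix of multipliers has rank $d$, the steady states determine all production rates, and hence the causal graph. This holds for every such system, whatever its cycles, without faithfulness or genericity, and even if the targets and strengths of the interventions are unknown. Thus $d$ environments suffice, and we show that fewer never do. One further environment, which adds a common amount to all degradation constants, identifies these constants too, up to the unit of time. Given a bound on the parameters, we construct confidence sets with finite-sample coverage. They are consistent under the rank condition, and have pointwise width of order $n^{-1/2}$ when multipliers and degradation constants are known.

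## 1 Introduction

Many systems studied by perturbation experiments contain feedback, and many cannot be followed in time. A cell is destroyed when its transcripts are counted. The data are then independent draws from a steady state, one sample for each experimental condition.

Peters, Bühlmann and Meinshausen (2016) showed how to find causes, with confidence statements, from the invariance of the conditional distribution of a target given its direct causes. The location of the interventions need not be known. Their main method excludes cycles through the target, and they left open whether the approach extends to general feedback. The nonlinear version of Heinze-Deml et al. (2018) rests on the same conditional invariance. In a steady state there is no reason for it to hold, since the present value of a variable reflects the past of its causes. Stationary laws need not even be Markov with respect to the graph of the dynamics (Boege et al., 2025).

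For linear equations with cycles, identification from interventions is well understood (Hyttinen et al., 2012; Rothenhäusler et al., 2015, 2019). Pfister et al. (2019) use invariance for nonlinear dynamics, but observe trajectories. For steady states of linear diffusions, see Varando and Hansen (2020), Dettling et al. (2023) and Salehkaleybar (2026). Lorch et al. (2024) fit nonlinear stationary diffusions across interventions, and Schwank and Drton (2026) study nonparametric recovery of a drift from steady-state observations.

Closest to our argument are Hilfinger et al. (2016) and Wittenstein et al. (2022). They read the stationary flux balance of one molecular species as a constraint on its rates, and the latter recover a production rate that depends on one other given variable. We borrow this use of balance equations and apply it to the joint distribution in several environments. We are not aware of an earlier result that identifies unrestricted nonlinear feedback, for every model in a class, from finitely many steady states with unknown interventions.

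### 1.1 Data from multiple environments

Let $X=(X_1,\dots,X_d)$, $d\ge2$, take values in $\mathbb N_0^d$, and let $u_k$ be the $k$th unit vector. In environment $e$, the system is a Markov process with transitions

$$
x\to x+u_k\ \text{ at rate } c_{ek}\,\lambda_k(x),\qquad x\to x-u_k\ \text{ at rate } \mu_k\,x_k. \tag{1}
$$

This is the usual production–degradation model of gene regulation, with no parametric form for the regulation $\lambda_k$. A multiplier $c_{ek}<1$ is a knock-down and $c_{ek}>1$ is an over-expression. The *causal predictors*, or parents, of $X_k$ are

$$
\mathbf{PA}(k)=\{j:\ \lambda_k(x+u_j)\ne\lambda_k(x)\text{ for some }x\}.
$$

The graph may contain any cycles, including self-loops. In each environment we observe $n$ independent draws from the stationary distribution $\pi^e$.

### 1.2 New contribution

The main result, Theorem 2, is that the steady states determine the functions $\lambda_k$ whenever the $m\times d$ matrix $C=(c_{ek})$ has rank $d$. It is enough to have observational data and one intervention on each variable except one. This is the design in Theorem 2(ii) of Peters et al. (2016), now without linearity or acyclicity. Interventions may also act on many variables at once, including the variable of interest.

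Two observations give the result.

1. At any state, the unknown outgoing production rates are all multiplied by the same probability. After dividing by it, their coefficients across environments form the matrix $C$, whatever the steady states are. The balance equations can therefore be solved one state at a time.
2. The matrix $C$ can be read off the marginal tails. Feedback can change a tail by an exponential factor, but to first order in the exponent this factor is the same in all environments.

We also show that fewer than $d$ environments never suffice, and that no finite number suffices if interventions may replace a mechanism arbitrarily. Throughout, we assume that there are no hidden variables.

### 1.3 Organization

Section 2 states the invariance assumption. Section 3 constructs confidence sets, and Section 4 gives the identifiability results. Section 5 treats large sparse networks, gene deletions and diffusions. Longer proofs are in the appendices.

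## 2 Assumed invariance of production rates

**Assumption 1 (Invariant rates).** The environments $e=1,\dots,m$ follow (1) with the same functions $\lambda_k$ and the same constants $\mu_k>0$. Each $\lambda_k$ is bounded away from zero and infinity, all $c_{ek}$ are positive, and $c_{1k}=1$ for all $k$.

The last condition only makes $e=1$ the reference environment. A steady state is unchanged if all rates are multiplied by one constant, so something must fix the unit of time. We distinguish three settings.

- **(i)** $C$ and $\mu$ are known.
- **(ii)** $\mu$ is known, for example from measured half-lives, and $C$ is unknown.
- **(iii)** $C$ and $\mu$ are unknown. There is one further environment, labelled $e=0$, with $c_{0k}=1$ and degradation constants $\mu_k+\gamma$ for an unknown $\gamma>0$. This describes dilution. We choose the unit of time so that $\gamma=1$.

Write $\mathcal E$ for the set of all environments, $\mu^e_k$ for the degradation constants in environment $e$, and $\theta=(\lambda,C,\mu)$. Put $|x|=\sum_kx_k$ and $x!=\prod_kx_k!$. For a function $p$ on $\mathbb N_0^d$, define

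$$
G^e_x(p;\theta)=\sum_k c_{ek}\big\{\lambda_k(x-u_k)p(x-u_k)-\lambda_k(x)p(x)\big\}
+\sum_k\mu^e_k\big\{(x_k+1)p(x+u_k)-x_kp(x)\big\}. \tag{2}
$$

Terms whose argument has a negative coordinate are zero.

**Proposition 1.** *Under Assumption 1, each environment has a unique stationary distribution $\pi^e$. It is the only probability distribution satisfying the balance equations*

$$
G^e_x(\pi^e;\theta)=0\quad\text{for all }x. \tag{3}
$$

*There is a constant $K\ge1$, depending only on $d$ and on upper and lower bounds for the parameters, such that*

$$
K^{-1-|x|}/x!\ \le\ \pi^e(x)\ \le\ K^{|x|}/x!. \tag{4}
$$

The proof is in Appendix A. That (3) holds with the same $\lambda$ in all environments takes the place of the invariance of a conditional distribution.

## 3 Estimation of causal predictors and rates

Fix $B\ge1$. Let $\Theta$ be the set of parameters that satisfy Assumption 1, agree with what is known in the setting at hand, and have all values $\lambda_k(x)$, $c_{ek}$ and $\mu_k$ in $[1/B,B]$. Let $\hat\pi^e$ be the empirical distributions, and put

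$$
r_n=\{2\log(2|\mathcal E|/\alpha)/n\}^{1/2},\qquad w(x)=2dB^2+(B+1)(2|x|+d).
$$

> **Generic method for invariant rates**
>
> 1) Let $\hat\Theta$ consist of all $\theta'\in\Theta$ with $|G^e_x(\hat\pi^e;\theta')|\le r_nw(x)$ for all $e$ and $x$.
>
> 2) Let $\hat S(k)$ be the intersection of the parent sets of $X_k$ over all $\theta'\in\hat\Theta$. If $\hat\Theta$ is empty, set $\hat S(k)=\emptyset$.
>
> 3) For $\lambda_k(x)$, report the smallest closed interval containing $\{\lambda'_k(x):\theta'\in\hat\Theta\}$.

Step 2 is the intersection principle of Peters et al. (2016).

**Theorem 1.** *In each of the three settings, for every $\theta\in\Theta$ and every $n$,*

$$
P\big[\theta\in\hat\Theta\ \text{ and }\ \hat S(k)\subseteq\mathbf{PA}(k)\text{ for all }k\big]\ge1-\alpha .
$$

**Proof.** Enumerate $\mathbb N_0^d$. Each point mass is then a difference of two values of a distribution function $F$. The inequality $P[\sup|\hat F-F|>t]\le2e^{-2nt^2}$ (Massart, 1990) and a union bound give

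$$
\max_e\|\hat\pi^e-\pi^e\|_\infty\le r_n \tag{5}
$$

with probability at least $1-\alpha$. The form (2) is linear in $p$, and its absolute coefficients sum to at most $w(x)$. Hence (3) and (5) imply $\theta\in\hat\Theta$, which implies the inclusions. □

Coverage requires no rank condition, and it holds simultaneously for all rates and states. In setting (i) the constraints are linear in $\lambda'$. If we retain only those at states $y\le x$, the interval for $\lambda_k(x)$ is found from two finite linear programs. Discarding constraints preserves coverage.

## 4 Identifiability results

We call $\theta$ *identifiable* if no other parameter that satisfies Assumption 1, and agrees with the known quantities, has the same steady states. The bound $B$ plays no role in this definition.

### 4.1 Unknown interventions

The following result shows that the steady states record which variables were perturbed, and how strongly.

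**Proposition 2.** *Let $\lambda_1,\dots,\lambda_d$ be bounded away from zero and infinity. Let $\pi$ be the steady state with production rates $c_k\lambda_k$ and degradation constants $\mu_k$. Let $\pi'$ be the steady state with $c'_k\lambda_k$ and $\mu'_k$. All constants are positive. Then, for every $k$,*

$$
\lim_{N\to\infty}\left(\frac{\pi[X_k=N]}{\pi'[X_k=N]}\right)^{1/N}=\frac{c_k/\mu_k}{c'_k/\mu'_k}. \tag{6}
$$

The proof is in Appendix B. The limit does not involve interventions on other variables, even on parents of $X_k$. To bring $X_k$ to a high level $N$, the system makes about $N$ births of type $k$ and only $o(N)$ other jumps. Those other jumps may steer it through states where $\lambda_k$ is large, but their cost differs between environments only by a factor $e^{o(N)}$.

### 4.2 Identification of the rates

**Theorem 2.** *Suppose that Assumption 1 holds and that $C$ has rank $d$. Then $\theta$ is identifiable in each of the settings (i), (ii) and (iii). In particular, the steady states determine all parent sets, and the steady state under any other choice of positive multipliers.*

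**Proof.** Consider setting (i) first. By (4), $\pi^e(x)>0$. Dividing (3) by this number gives

$$
C\lambda(x)=v(x), \tag{7}
$$

where $\lambda(x)=(\lambda_1(x),\dots,\lambda_d(x))^t$ and, for $e=1,\dots,m$,

$$
v_e(x)=\sum_k\left\{c_{ek}\lambda_k(x-u_k)\frac{\pi^e(x-u_k)}{\pi^e(x)}+\mu_k(x_k+1)\frac{\pi^e(x+u_k)}{\pi^e(x)}-\mu_kx_k\right\}.
$$

The vector $v(0)$ contains no production rate. In general, $v(x)$ contains production rates only at states $y$ with $|y|=|x|-1$. Thus

$$
\lambda(x)=(C^tC)^{-1}C^tv(x)
$$

determines $\lambda$ by induction on $|x|$.

In settings (ii) and (iii), apply Proposition 2 to $\pi^e$ and $\pi^1$. For $e=1,\dots,m$ the limit is $c_{ek}$. Every model with the given steady states therefore has the same $C$. In setting (iii), the limit for $e=0$ is $\mu_k/(\mu_k+1)$, which determines $\mu_k$. We are then in setting (i). □

As an example, take the reference environment and, for each $j\ge2$, an environment $j$ that multiplies $\lambda_j$ by some $c_j\neq1$. Then $C$ has rank $d$, and (7) becomes

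$$
\lambda_j(x)=\frac{v_j(x)-v_1(x)}{c_j-1}\quad(j\ge2),\qquad \lambda_1(x)=v_1(x)-\sum_{j\ge2}\lambda_j(x).
$$

In this model, single perturbations therefore determine the outcome of all combined perturbations.

### 4.3 Necessity of the conditions

**Theorem 3.** *Let $\lambda$ be any system of rates bounded away from zero and infinity, and let $\mu$ be known.*

*(a) In setting (i) with $m<d$, a different system of such rates has the same steady states. In it, some variable has all $d$ variables as parents.*

*(b) Let $m$ be any finite number. Suppose instead of Assumption 1 that environment 1 has rates $\lambda$, and that each environment $e\ge2$ replaces one rate, with known index $i(e)$, by an arbitrary unknown function bounded away from zero and infinity. For every $k$, another model of this kind has the same steady states, a different rate $\lambda_k$, and $\mathbf{PA}(k)=\{1,\dots,d\}$.*

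The proof is in Appendix C. By (a), the number $d$ in settings (i) and (ii) is optimal for every system. By (b), the arbitrary interventions that Peters et al. (2016) allow are too general to identify mechanisms here. Part (b) does not exclude that some individual parents can be certified.

### 4.4 Power of the confidence sets

**Theorem 4.** *Let $\theta\in\Theta$, and let $C$ have rank $d$.*

*(a) In each of the three settings, $\sup_{\theta'\in\hat\Theta}|\lambda'_k(x)-\lambda_k(x)|\to0$ in probability for all $k$ and $x$. Moreover,*

$$
\liminf_{n\to\infty}P\big[\hat S(k)=\mathbf{PA}(k)\text{ for all }k\big]\ge1-\alpha .
$$

*(b) In setting (i), with probability at least $1-\alpha$,*

$$
\sup_{\theta'\in\hat\Theta}|\lambda'_k(x)-\lambda_k(x)|\le K_x\,r_n\quad\text{for all }k,x.
$$

*The constant $K_x$ depends only on $x,d,m,B$ and the smallest singular value of $C$. The bound at $x$ uses only the constraints at states $y\le x$.*

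A supremum over the empty set is taken to be zero. The proof is in Appendix D. We claim no rate in settings (ii) and (iii), where our identification argument uses the tails.

## 5 Further extensions

### 5.1 Large sparse networks

The constants $K_x$ can grow at least exponentially with $d$, because individual states are rare. For sparse, weakly coupled networks, low-dimensional marginals suffice.

Let $\Lambda$ be the class of rates with values in $[1/B,B]$ for which each $\lambda_k$ depends on at most $s$ coordinates, and on each of them only through $\min(x_j,M)$. Cycles are allowed.

**Theorem 5.** *Let the $\mu_k\in[1/B,B]$ be known. Suppose that we observe the reference environment and, for each $j$, an environment that multiplies $\lambda_j$ by a known $c\in[1/B,B]\setminus\{1\}$. There are constants $\kappa_0,K>0$, depending only on $s,M,B,c$, and a confidence set $\hat\Lambda\subseteq\Lambda$ such that, for every $\lambda\in\Lambda$, the following both hold with probability at least $1-\alpha$.*

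1. *$\lambda\in\hat\Lambda$.*
2. *If $\max_k(\sup\lambda_k-\inf\lambda_k)\le\kappa_0$, then every $\ell\in\hat\Lambda$ satisfies*

$$
\max_k\|\ell_k-\lambda_k\|_\infty\le K\{\log(d/\alpha)/n\}^{1/2}.
$$

The proof is in Appendix E. Weak coupling is needed only for the width, and not for coverage. We do not claim that $\hat\Lambda$ can be computed efficiently.

### 5.2 Deletions, bursts and incomplete counts

**Deletions.** Suppose the variables are binary, so that births of type $k$ occur only when $x_k=0$, and let $\mu$ be known. Deleting gene $j$ sets its multiplier to zero. The resulting steady state is positive exactly on $\{x_j=0\}$.

Given the rates at lower states, the balance equation at $x$ in the reference environment yields $\sum_{k:x_k=0}\lambda_k(x)$. If $x_j=0$, the equation for deletion $j$ yields the same sum without the term $j$. The difference is $\lambda_j(x)$. By induction, the wild type and the $d$ single deletions determine any such network with positive production rates.

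**Bursts.** Suppose a birth of type $k$ adds $i\ge1$ units with known probability $q_k(i)$, and that the steady states exist. In (2), the term $\lambda_k(x-u_k)p(x-u_k)$ becomes $\sum_iq_k(i)\lambda_k(x-iu_k)p(x-iu_k)$. It still involves only lower states, so the proof of Theorem 2 in setting (i) applies.

**Incomplete counts.** In model (1), suppose each unit of type $k$ is recorded independently with known probability $\rho_k>0$. The recorded counts have the generating function of $\pi^e$, evaluated at $1-\rho_k+\rho_kz_k$. By (4) this function is entire, so it determines $\pi^e$. Theorem 2 therefore continues to hold.

### 5.3 Diffusions

Consider a diffusion on $[0,\infty)^d$ with normal reflection, drift $c_{ek}\lambda_k(x)-\mu_kx_k$ and noise level $\sigma$. Its stationary density satisfies

$$
\int_{[0,\infty)^d}\sum_k\Big\{(c_{ek}\lambda_k-\mu_kx_k)\pi^e-\frac{\sigma^2}{2}\frac{\partial\pi^e}{\partial x_k}\Big\}\frac{\partial g}{\partial x_k}\,dx=0\quad\text{for all }g\in C_c^\infty(\mathbb R^d). \tag{8}
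$$

**Proposition 3.** *Let $C$, $\mu$ and $\sigma$ be known, with $C$ positive and of rank $d$. Suppose the densities $\pi^e$ are positive and continuously differentiable on the closed orthant. Then at most one continuously differentiable $\lambda$ satisfies (8) for all $e$.*

**Proof.** Let $\delta$ be the difference of two solutions. Integration by parts gives $\sum_kc_{ek}\,\partial(\delta_k\pi^e)/\partial x_k=0$, and $\delta_k=0$ on $\{x_k=0\}$. Dividing by $\pi^e$ and applying a left inverse of $C$, we obtain

$$
\partial\delta_k/\partial x_k=\sum_lH_{kl}(x)\,\delta_l
$$

with continuous coefficients $H_{kl}$. This is a system of Darboux type. Put $h(t)=\max_k\max_{|x|\le t}|\delta_k(x)|$. Integrating the $k$th equation from the face $x_k=0$ shows that, on any bounded range of $t$, $h(t)\le K\int_0^th(t')\,dt'$ for some $K$. Gronwall's inequality gives $h=0$. □

## 6 Discussion and Future Work

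For production–degradation systems, the question of whether invariant prediction extends to general feedback has a two-sided answer. Under arbitrary interventions, finitely many steady states never identify the mechanism of a target. Under multiplicative interventions of full rank and with known degradation, $d$ steady states identify all mechanisms. Unknown intervention targets, freedom from faithfulness and finite-sample confidence statements all carry over.

Three limitations remain. Hidden regulators make the effective rates depend on the environment, and we do not treat them. Unknown interventions are identified through tails, an instance of identification at infinity (Chamberlain, 1986), and the attainable rate is open. Finally, we do not know whether sparse networks with strong feedback can be learned from a number of samples polynomial in $d$.

## Appendix A. Proof of Proposition 1

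We use the dominated construction of birth–death processes (cf. Kendall and Møller, 2000). Fix an environment. Write $a_k(x)\in[a,A]$ for its production rates and $\mu_k$ for its degradation constants.

Candidates of type $k$ arrive on the time axis $\mathbb R$ as a Poisson process of rate $A$, independently over $k$. Each has an independent exponential lifetime of rate $\mu_k$ and an independent uniform mark in $[0,A]$. A candidate arriving at time $t$ is accepted if its mark is at most $a_k(X(t-))$. Let $X_k(t)$ be the number of accepted candidates of type $k$ alive at time $t$.

The numbers of live candidates form independent stationary infinite-server queues with Poisson marginals of means $A/\mu_k$. They are all empty at arbitrarily early times, so the rule defines $X$ uniquely. The process is stationary and non-explosive and has the required rates. It is also irreducible. For such a chain, the stationary law is the unique probability solution of the balance equations (Norris, 1997, Section 3.5).

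Markov's inequality for factorial moments gives

$$
P[\mathrm{Poisson}(b)\ge j]\le b^j/j!. \tag{9}
$$

Since $X$ is dominated by the numbers of live candidates, the upper bound in (4) follows. So does $\pi(0)\ge\exp(-\sum_kA/\mu_k)$.

For $x\ne0$, choose $k$ with $x_k$ maximal. The total rate of leaving $x$ is at most $d(A+\max_l\mu_l)x_k$. The balance equation at $x$ thus gives

$$
x!\,\pi(x)\ \ge\ \frac{a}{d(A+\max_l\mu_l)}\,(x-u_k)!\,\pi(x-u_k).
$$

Induction proves the lower bound. □

## Appendix B. Proof of Proposition 2

Take $k=1$. Multiplying all rates of the second process by $\mu_1/\mu'_1$ changes neither $\pi'$ nor the right-hand side of (6). We may thus assume that $\mu'_1=\mu_1$. Choose $A$ and $K$ so that Appendix A and (4) apply to both processes.

Fix $\varepsilon\in(0,1)$, and let $T\ge1$ be a constant to be chosen. Let $P$ and $P'$ be the laws of the two stationary processes on $[0,T]$. Write $J_k^+$ and $J_k^-$ for the numbers of upward and downward jumps of coordinate $k$. Define

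$$
R=J_1^-+\sum_{k\ge2}\{X_k(0)+J_k^+\},
$$

$$
F_N=\{X_1(T)=N,\ \ X_1(0)\le2\varepsilon N,\ \ R\le\varepsilon N/T\}.
$$

**Step 1: the likelihood ratio on $F_N$.** The density of a path is its initial probability, times the product of its jump rates, times the exponential of minus the integrated total rate. The functions $\lambda_k$ cancel from the products, so

$$
\frac{dP}{dP'}=\frac{\pi(X(0))}{\pi'(X(0))}\prod_k\Big(\frac{c_k}{c'_k}\Big)^{J_k^+}\prod_{k\ge2}\Big(\frac{\mu_k}{\mu'_k}\Big)^{J_k^-}e^{-I},
$$

where

$$
I=\int_0^T\Big\{\sum_k(c_k-c'_k)\lambda_k(X(t))+\sum_{k\ge2}(\mu_k-\mu'_k)X_k(t)\Big\}\,dt .
$$

On $F_N$ we have the following bounds.

- $|J_1^+-N|=|J_1^--X_1(0)|\le2\varepsilon N$.
- For $k\ge2$, both $J_k^+$ and $J_k^-$ are at most $R\le\varepsilon N$.
- $\int_0^T\sum_{k\ge2}X_k(t)\,dt\le TR\le\varepsilon N$.
- $|X(0)|\le3\varepsilon N$. By (4), the logarithm of the ratio of initial probabilities is at most $(1+6\varepsilon N)\log K$ in absolute value.

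Hence there is a constant $K_1$, independent of $\varepsilon$, $T$ and $N$, such that

$$
\Big|\log\frac{dP}{dP'}-N\log\frac{c_1}{c'_1}\Big|\le K_1(\varepsilon N+T)\quad\text{on }F_N. \tag{10}
$$

**Step 2: $F_N$ carries almost all of the event $\{X_1(T)=N\}$.** Construct either process as in Appendix A, and put $b=A/\mu_1$. Count three disjoint groups of candidates:

- $U_1$ counts those of type 1 that arrive after time 0 and are alive at $T$;
- $U_2$ counts those of type 1 that arrive before time 0 and are alive at $T$;
- $U_3$ counts all other candidates that are alive at some time in $[0,T]$.

These are independent Poisson variables. The mean of $U_1+U_2$ is $b$, the mean of $U_2$ is $be^{-\mu_1T}$, and the mean of $U_3$ is finite and does not depend on $N$. Moreover,

$$
X_1(T)\le U_1+U_2,\qquad X_1(0)\le U_2+U_3,\qquad R\le U_3 .
$$

On $\{X_1(T)=N\}\setminus F_N$ we therefore have $U_1+U_2\ge N$, together with $U_2>\varepsilon N$ or $U_3>\varepsilon N/T$. By (9),

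$$
P[U_1+U_2\ge N,\ U_2>\varepsilon N]\le\sum_{j=\lceil\varepsilon N\rceil}^N\frac{(be^{-\mu_1T})^j}{j!}\,\frac{b^{N-j}}{(N-j)!}\le\frac{(2be^{-\mu_1T\varepsilon})^N}{N!}
$$

and

$$
P[U_1+U_2\ge N,\ U_3>\varepsilon N/T]\le\frac{b^N}{N!}\,P[U_3>\varepsilon N/T].
$$

On the other hand, $\pi[X_1=N]\ge\pi(Nu_1)\ge K^{-1-N}/N!$. Choose $T\ge 1$ with $2bKe^{-\mu_1T\varepsilon}<1$. The first probability is then $o(\pi[X_1=N])$. So is the second, because for fixed $T$ the Poisson tail $P[U_3>\varepsilon N/T]$ decreases faster than any exponential in $N$. The same bounds hold for the second process. Thus

$$
P[F_N]=(1+o(1))\,\pi[X_1=N],\qquad P'[F_N]=(1+o(1))\,\pi'[X_1=N]. \tag{11}
$$

**Step 3: conclusion.** The bound (10) also applies to $\log(P[F_N]/P'[F_N])$. Together with (11), it gives

$$
\limsup_{N\to\infty}\Big|\frac1N\log\frac{\pi[X_1=N]}{\pi'[X_1=N]}-\log\frac{c_1}{c'_1}\Big|\le K_1\varepsilon .
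$$

Let $\varepsilon\to0$. □

## Appendix C. Proof of Theorem 3

Write $\nabla_kf(x)=f(x-u_k)-f(x)$ and $Q=\{0,\dots,L-1\}^d$. We consider perturbations $\delta_k$ that vanish unless both $x$ and $x+u_k$ lie in $Q$. Each has $(L-1)L^{d-1}$ free values, and $\nabla_k(\delta_k\pi^e)$ vanishes outside $Q$.

For small $\eta$, the function $\lambda_k+\eta\delta_k$ is still bounded away from zero and infinity. A non-zero function of finite support depends on every coordinate. If $\delta_k\ne0$, the same is therefore true of $\lambda_k+\eta\delta_k$ for all but finitely many $\eta$.

**(a)** By Proposition 1, the rates $\lambda+\eta\delta$ have the same steady states if

$$
\sum_kc_{ek}\nabla_k(\delta_k\pi^e)=0\quad\text{for all }e.
$$

These are $mL^d$ homogeneous linear equations in $d(L-1)L^{d-1}$ unknowns. For $L=d+1$ we have $mL\le d^2-1<d(L-1)$, so there is a non-zero solution.

**(b)** Choose $l\ne k$, and let only $\delta_k$ and $\delta_l$ be non-zero. Impose the $L^d$ equations

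$$
\nabla_k(\delta_k\pi^1)+\nabla_l(\delta_l\pi^1)=0. \tag{12}
$$

For $e\ge2$, put $h^e=\sum_{j\ne i(e)}\nabla_j(\delta_j\pi^e)$. Require that $h^e$ sum to zero along every line in direction $i(e)$. This gives $L^{d-1}$ further equations for each such $e$.

For $L=m+2$, the $2(L-1)L^{d-1}$ unknowns outnumber the $L^d+(m-1)L^{d-1}$ equations. Take a non-zero solution. It has $\delta_k\neq0$, since otherwise (12) would force $\delta_l=0$.

Let $f^e(x)=\sum_{t=0}^{x_{i(e)}}h^e(x-tu_{i(e)})$. This function has finite support and satisfies $\nabla_{i(e)}f^e=-h^e$. Add $\eta\delta$ to $\lambda$, and add $\eta f^e/\pi^e$ to the replacement rate in environment $e$. All balance equations are preserved, and hence so are all steady states. □

## Appendix D. Proof of Theorem 4

Let $t_n=r_n+\max_e\|\hat\pi^e-\pi^e\|_\infty$, which tends to zero in probability. Every $\theta'\in\hat\Theta$ satisfies

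$$
|G^e_x(\pi^e;\theta')|\le t_nw(x)\quad\text{for all }e,x. \tag{13}
$$

**(a)** The set $\Theta$ is compact and metrisable in the product topology, and each $G^e_x(\pi^e;\cdot)$ is continuous. Suppose a sequence in $\Theta$ satisfies (13) with $t_n\to0$. Any limit point solves all balance equations, so it has the steady states $\pi^e$ by Proposition 1. By Theorem 2, it equals $\theta$. It follows that the supremum of $|\lambda'_k(x)-\lambda_k(x)|$ subject to (13) tends to zero with $t_n$.

For each $j\in\mathbf{PA}(k)$, fix $x$ with $\lambda_k(x+u_j)\ne\lambda_k(x)$. With probability tending to one, these finitely many inequalities hold for all $\theta'\in\hat\Theta$. Theorem 1 completes the proof.

**(b)** On the event (5), $t_n\le2r_n$. Put $\delta=\lambda'-\lambda$ and subtract (3) from the expression in (13). This gives

$$
\pi^e(x)\,|(C\delta(x))_e|\le2r_nw(x)+B\sum_k|\delta_k(x-u_k)| .
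$$

Use the lower bound in (4), apply a left inverse of $C$, and proceed by induction over the states $y\le x$. □

## Appendix E. Proof of Theorem 5

All constants $K_i$ below depend only on $s,M,B,c$. Label the environments by $\mathrm{obs}$ and $(j)$. Put $\partial_kg(x)=g(x+u_k)-g(x)$, and let

$$
\mathcal L^e_\ell g(x)=\sum_kc_{ek}\ell_k(x)\,\partial_kg(x)+\sum_k\mu_kx_k\{g(x-u_k)-g(x)\}
$$

be the generator for rates $\ell$. Consider the test functions $g=1\{x_T=z\}$ with $T\subseteq\{1,\dots,d\}$, $|T|\le2s+1$ and $z\in\{0,\dots,M\}^T$. Summing (3) over $\{x_T=z\}$ gives $E^e[\mathcal L^e_\lambda g]=0$. The sums converge absolutely by (4).

**Coverage.** For $\ell\in\Lambda$, the function $\mathcal L^e_\ell g$ is bounded by a constant. It depends on at most $q=(2s+1)(s+1)$ coordinates, and only through $\min(x_j,M+2)$. At most $\{1+d(M+3)\}^q$ events prescribe the truncated values of at most $q$ coordinates. Apply Hoeffding's inequality to these events in all $d+1$ environments. With probability at least $1-\alpha$,

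$$
|(\hat E^e-E^e)[\mathcal L^e_\ell g]|\le r:=K_1\{\log(d/\alpha)/n\}^{1/2}\quad\text{for all }e,\ g\text{ and }\ell\in\Lambda,
$$

where $\hat E^e$ is the sample mean. Let $\hat\Lambda$ consist of all $\ell\in\Lambda$ with $|\hat E^e[\mathcal L^e_\ell g]|\le r$ for all $e$ and $g$. On the above event, $\lambda\in\hat\Lambda$.

**Width.** On the same event, take $\ell\in\hat\Lambda$ and put $\delta=\ell-\lambda$. Then

$$
D^e(g):=\sum_{k\in T}c_{ek}E^e[\delta_k\,\partial_kg]\quad\text{satisfies}\quad|D^e(g)|\le2r. \tag{14}
$$

Let $\Delta=\max_k\|\delta_k\|_\infty$. Each $\delta_k$ depends on at most $2s$ truncated coordinates. We can thus choose an index $j$ and a test function $g$, with $j\in T$, such that $\delta_j$ is constant and equal to $\pm\Delta$ on $\{x_T=z\}$.

Put $\nu_k=\inf\lambda_k/\mu_k$. In the construction of Appendix A, let $\bar X_k$ count the live candidates of type $k$ with mark at most $c_{ek}\inf\lambda_k$. These counts are independent and Poisson with means $c_{ek}\nu_k$, and $P[X_k\ne\bar X_k]\le B^2\kappa_0$. Let $\bar E^e$ and $\bar D^e$ refer to this product distribution. Each function $\delta_k\partial_kg$ is bounded by $\Delta$ and depends on at most $4s+1$ coordinates. Hence

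$$
|D^e(g)-\bar D^e(g)|\le K_2\kappa_0\Delta. \tag{15}
$$

The density of the product distribution in environment $(j)$, relative to that in $\mathrm{obs}$, is $\rho(x)=c^{x_j}\exp\{(1-c)\nu_j\}$. For $k\ne j$ we have $\partial_k(\rho g)=\rho\,\partial_kg$, while

$$
c\rho\,\partial_jg-\partial_j(\rho g)=(1-c)\rho g .
$$

Since $j\in T$, also $\rho g=\rho(z)g$. Therefore

$$
\bar D^{(j)}(g)-\rho(z)\bar D^{\mathrm{obs}}(g)=(1-c)\,\bar E^{(j)}[\delta_jg]=\pm(1-c)\,\Delta\,\bar E^{(j)}[g].
$$

Here $\rho(z)$ is bounded above, and $\bar E^{(j)}[g]$ is bounded below, by positive constants. Now (14) and (15) give $\Delta\le K_3(r+\kappa_0\Delta)$. Choosing $\kappa_0=1/(2K_3)$ yields $\Delta\le2K_3r$. □
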